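# The Price of Mixing Max and Sum Agent Types in Strategyproof Committee Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ facilities from a finite set in a metric space for $n$ agents. Each agent pays either her maximum or her average distance to the chosen facilities, and both her location and her cost type are private. We ask whether a mixed population is harder to serve than a population of a single type.

We answer this exactly for randomized mechanisms that are universally strategyproof. With $m$ max-type and $s$ sum-type agents, the best approximation ratio for the total cost, in the worst case over metric spaces and facility sets, is
$$3-\frac2n+\frac{2s}{n}\cdot\frac{\max\{0,\ (k-3)m-2(s-1)\}}{km+2s},$$
and random dictatorship attains it. The ratio is $3-2/n$ if only one type is present or if $k\le 3$. For the worst mix it approaches $5$ as $k$ and $n$ grow. Telling the mechanism how many agents have each type does not help. If it knows the type of each individual agent, a ratio of $11/3$ is always achievable.

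## 1 Introduction

In strategic facility location, a mechanism collects reports from self-interested agents and selects facilities for them. When $k$ facilities are selected, or a committee of $k$ candidates, agents may disagree even on how to evaluate the outcome. Some care about the farthest chosen facility, and others about the average distance.

Gruszecki and Anshelevich [9] introduced a model containing both kinds of agents at once. For public locations and private types, they gave a $(3-2/k)$-approximation in every metric space. For private locations, they gave a $3$-approximation on the line. Outside the line, deterministic mechanisms for private locations can lose a factor of $\Omega(n)$ already for $k=1$ [12]. General metric spaces therefore call for randomization.

### 1.1 Does Mixing Types Cost Anything?

The bound of $3$ on the line is also the best deterministic bound for a single facility [5], where the two types coincide. In that setting, mixing types complicates the analysis but leaves the worst-case guarantee unchanged. We ask whether this is always so.

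In a general metric space, the natural mechanism lets a random agent choose her $k$ closest facilities. If all agents have the same type, a committee behaves like a single point [10], and the classical ratio $3-2/n$ [1] carries over. With two types this argument fails, because the dictator's committee is evaluated with someone else's cost function. We show that the loss is real, and that no universally strategyproof mechanism avoids any part of it in the worst case.

### 1.2 Our Model

There are $n\ge2$ agents in a metric space $(X,d)$, and a public finite set $\mathcal F\subseteq X$ of possible facilities. A *committee* is a set of $k\ge2$ facilities. The agents are divided into a set $M$ of $m$ max-type agents and a set $S$ of $s$ sum-type agents. As in [9],
$$cost_i(A)=\max_{a\in A}d(i,a)\quad (i\in M),\qquad cost_i(A)=\frac1k\sum_{a\in A}d(i,a)\quad (i\in S).$$
The social cost is $\mathrm{SC}(A)=\sum_i cost_i(A)$, and $\mathrm{OPT}$ is its minimum over committees.

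Each agent reports a location and a type. A deterministic mechanism maps reports to a committee, and may depend on $X$, $\mathcal F$, $n$ and $k$. It is *strategyproof* if no agent can lower her cost by misreporting, whatever the others report. A randomized mechanism is *universally strategyproof* if it is a lottery, independent of the reports, over deterministic strategyproof mechanisms. Its approximation ratio is the worst-case value of $\mathbb E[\mathrm{SC}]/\mathrm{OPT}$.

### 1.3 Our Contributions

Define
$$\Delta=\max\{0,\ (k-3)m-2(s-1)\},\qquad \rho(k,m,s)=3-\frac2n+\frac{2s}{n}\cdot\frac{\Delta}{km+2s}.$$
Our main result is that, in the worst case over metric spaces and facility sets, $\rho(k,m,s)$ is the optimal ratio of universally strategyproof mechanisms for every $k$, $m$ and $s$ (Theorems 2.3 and 2.7). This has three consequences.

- Mixing raises the optimal ratio exactly when $s\ge1$ and $(k-3)m>2(s-1)$. In particular, it is free for two or three facilities.
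- If $n\to\infty$ and $m/n\to r>0$, the ratio tends to
$$3+\frac{2(1-r)\max\{0,(k-1)r-2\}}{(k-2)r+2},$$
which tends to $5-2r$ as $k\to\infty$. For large committees, a small minority of max-type agents is thus the hardest case.
- A single max-type agent raises the ratio from $3-2/n$ to a value that tends to $5-4/n$ as $k\to\infty$.

The lower bound holds even for a mechanism that is told $m$, provided it remains strategyproof for all reports. In contrast, [9] uses this number to improve its guarantee when locations are public.

Knowing *which* agents are max-type does help: we give a universally strategyproof $11/3$-approximation for public types and private locations (Theorem 3.1). So each kind of private information alone costs at most $11/3$, while the two together can cost arbitrarily close to $5$. Finally, we show that $5-4/n$ remains achievable when agents use arbitrary normalized monotone symmetric norms (Theorem 4.1).

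Our lower bound does not cover mechanisms that are only strategyproof in expectation, and it is not a bound for the line.

### 1.4 Related Work

The model is from [9], which studies deterministic mechanisms. Gai, Liang and Wang [6] mix sum-type agents with agents who care about the closest facility, for two facilities on a line. Random dictatorship has been analyzed for a single facility [1, 5], and for committees evaluated by a cost function common to all agents [4]. Han and Anshelevich [10] observe that the max and sum costs each satisfy a triangle inequality.

The closest work in method is that of Kanellopoulos and Voudouris [11]. They place two facilities for agents with private locations and *public* approval preferences, who all pay their total distance to the facilities they approve. In general metric spaces they obtain a tight ratio of $4$, as $n\to\infty$, for universally strategyproof mechanisms. They randomize over mechanisms controlled by fixed agents, and prove lower bounds by realizing all rankings in the metric and applying the Gibbard–Satterthwaite theorem. We also realize a rich preference domain in the metric. In our setting, however, strategyproof mechanisms need not be dictatorial, since different agents can control different seats.

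For additive preferences, such mechanisms were characterized by Barberà, Massó and Neme [3], building on [2]. Lemma 2.5 is the special case of their characterization that we need. We include a short direct proof, which adapts Gibbard's technique of changing preferences one comparison at a time [7, 8]. That characterization does not cover max-type agents, whose preferences are neither additive nor strict. We handle them in Lemma 2.6.

## 2 Unknown Agent Types and Locations

We first analyze the following mechanism, and then prove that it is optimal.

**Mechanism 2.1 (Random dictatorship).** Choose an agent $j$ uniformly at random. Return the set $T_j$ of the $k$ facilities closest to her reported location, breaking ties by a fixed order.

The set $T_j$ is optimal for $j$ under either type, and no other report affects the outcome. Hence the mechanism is universally strategyproof. The next example shows what can go wrong for it.

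**Example 2.1.** On a line, put $k-1$ facilities very close to $0$, one at $-2+\epsilon$, and $k$ very close to $2$. There are $n-1$ sum-type agents at $0$ and one max-type agent at $1+\epsilon$. Let $\epsilon\to0$ and $k\to\infty$.

Choosing the facilities near $0$ and one near $2$ has social cost $1$ in the limit. A sum-type dictator takes the facility on the left instead, which gives social cost $3$. The max-type dictator takes all facilities near $2$, which gives social cost $2n-1$. The ratio therefore tends to $5-4/n$.

### 2.1 The Upper Bound

**Notation:** Fix an optimal committee $O$. Let $h_j$, $\ell_j$ and $\mu_j$ be the highest, lowest and mean distance from agent $j$ to the facilities of $O$. For $k\ge3$, let $\tau_j$ be the mean of the $k-2$ distances that remain after deleting one highest and one lowest. Thus $\mathrm{OPT}=\sum_{i\in M}h_i+\sum_{j\in S}\mu_j$.

The triangle inequality and the definition of $T_j$ give the following.

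**Observation 2.1.** *For all agents $i,j$, we have $cost_i(T_j)\le d(i,j)+h_j$ if $i\in M$, and $cost_i(T_j)\le d(i,j)+\mu_j$ if $i\in S$.*

The difficulty is the term $h_j$ for a sum-type dictator $j$, since it does not appear in $\mathrm{OPT}$. However, when $h_j$ is much larger than her other distances, the usual bound on the distance between two sum-type agents is wasteful. Part (c) of the next lemma recovers this waste.

**Lemma 2.2.** *For all agents $i,j$:*

*(a) $d(i,j)\le\mu_i+\mu_j$;*

*(b) $d(i,j)\le h_i+\ell_j$ and $h_j\le\ell_j+2h_i$;*

*(c) if $k\ge3$, then $d(i,j)\le\tau_i+\tau_j$.*

*Proof.* For every $o\in O$ we have $d(i,j)\le d(i,o)+d(j,o)$. Averaging over $O$ gives (a). Taking the $o$ closest to $j$ gives the first part of (b), and then $h_j\le d(i,j)+h_i$ gives the second.

For (c), delete two facilities from $O$ so that a farthest facility of $i$ and a farthest facility of $j$ are both deleted. The mean distance from $i$ to the remaining facilities is at most $\tau_i$, and likewise for $j$. Now average over these $k-2$ facilities. ∎

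**Theorem 2.3.** *In every metric space, random dictatorship is a $\rho(k,m,s)$-approximation on instances with $m$ max-type and $s$ sum-type agents.*

*Proof.* We have $n\,\mathbb E[\mathrm{SC}]=\sum_{i,j}cost_i(T_j)$, and each diagonal term is at most $cost_i(O)$.

Let $b_j=(1-\theta)\mu_j+\theta\tau_j$, where $\theta\in[0,1]$ is chosen below. For $k=2$, let $b_j=\mu_j$. By Lemma 2.2, $d(i,j)\le b_i+b_j$. For $i\neq j$, Observation 2.1 and Lemma 2.2 give
$$cost_i(T_j)+cost_j(T_i)\le\begin{cases}3h_i+3h_j & i,j\in M,\\ 3h_i+2\ell_j+h_j & i\in M,\ j\in S,\\ (\mu_i+2b_i)+(\mu_j+2b_j)& i,j\in S.\end{cases}$$
Summing over all pairs and using $3n-2=3m+s+2(s-1)$, we obtain
$$n\,\mathbb E[\mathrm{SC}]\le(3n-2)\,\mathrm{OPT}+\sum_{j\in S}R_j,\tag{1}$$
where
$$R_j=m(2\ell_j+h_j-3\mu_j)+2(s-1)(b_j-\mu_j).$$

If $s=0$, we are done. If $k=2$, then $2\ell_j+h_j\le3\mu_j$, so $R_j\le0$ and we are again done. Assume now that $s\ge1$ and $k\ge3$.

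Write $e_j=h_j-\ell_j$ and $\gamma_j=\tau_j-\ell_j$. Both are nonnegative, and
$$\mu_j=\ell_j+\frac{e_j+(k-2)\gamma_j}{k}.$$
Choose $\theta$ so that $z=2(s-1)\theta$ equals $\min\{2(s-1),(k-3)m\}$. Substituting,
$$kR_j=\big((k-3)m-z\big)e_j+\big(2z-3(k-2)m\big)\gamma_j\le\Delta e_j.$$
Here the first coefficient equals $\Delta$, and the second is at most $2(k-3)m-3(k-2)m\le0$.

It remains to bound $E=\sum_{j\in S}e_j$. Lemma 2.2(b) gives $e_j\le2h_i$ for all $i$ and $j$, so $h_i\ge E/(2s)$ for each $i\in M$. Also $\mu_j\ge e_j/k$. Therefore
$$\mathrm{OPT}\ge\frac{mE}{2s}+\frac Ek=\frac{km+2s}{2s}\cdot\frac Ek.$$
Hence $\sum_{j\in S}R_j\le\frac{2s\Delta}{km+2s}\,\mathrm{OPT}$, and (1) completes the proof. ∎

### 2.2 The Lower Bound

Example 2.1 does not give a general lower bound, since on a line the median mechanism of [9] achieves $3$. We will use a space in which every useful strategyproof mechanism must divide the seats among the agents in advance.

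**Notation:** Identify a committee with its indicator vector in $\mathbb R^{\mathcal F}$. For distinct committees $A,B$, consider the hyperplane $v^\perp$ with $v=B-A$. Since $v$ has entries in $\{-1,0,1\}$, two such vectors are parallel only if they agree up to sign.

These hyperplanes cut $\mathbb R^{\mathcal F}$ into open *chambers*. A location is *generic* if its vector of distances to $\mathcal F$ lies in a chamber. The chamber determines the strict order in which a sum-type agent at that location ranks the committees. Her *top* committee consists of her $k$ closest facilities. It is also the unique best committee of a max-type agent at the same location.

The space is *rich* if every chamber contains the distance vector of some location. A *generic sum report* consists of a generic location and the sum type.

For the next three statements, let $X$ be rich and let $f$ be a deterministic strategyproof mechanism. A committee is *attainable* if $f$ returns it on some profile of reports.

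**Observation 2.4.** *If the outcome is $A$ and one agent switches to a generic sum report with top $A$, the outcome remains $A$. Consequently, if $A$ is attainable and all agents make generic sum reports with top $A$, the outcome is $A$.*

Indeed, an agent whose true data are the new report would otherwise gain by making the old one. The second claim follows by switching the agents one at a time.

**Lemma 2.5.** *Suppose three pairwise disjoint committees are attainable. Then there are a partition $\mathcal F_1,\dots,\mathcal F_n$ of $\mathcal F$ (with possibly empty parts), integers $k_i\ge0$ with sum $k$, and maps $g_i$ from chambers to $k_i$-subsets of $\mathcal F_i$, such that:*

*(a) on generic sum reports with chambers $C_1,\dots,C_n$, the outcome is $\bigcup_i g_i(C_i)$;*

*(b) $g_i(C)$ is the best of all values of $g_i$ for a sum-type agent in chamber $C$;*

*(c) if the top $B$ of $C$ is attainable, then $g_i(C)=B\cap\mathcal F_i$.*

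*Proof.* Two generic sum reports in the same chamber express the same strict preference. By strategyproofness, exchanging them does not change the outcome. So on these reports $f$ is a function $\varphi(C_1,\dots,C_n)$ of the chambers.

Call $(C,C')$ a *$v$-crossing* if $v^\perp$ is the only hyperplane that separates these chambers, with $u\cdot v>0$ for $u\in C$. A line segment in general position shows that any two chambers are joined by a sequence of crossings. If they lie on the same side of $v^\perp$, the sequence avoids $v^\perp$.

Suppose agent $i$ makes a $v$-crossing $(C,C')$, and the outcome changes from $A$ to $B\ne A$. By strategyproofness, $u\cdot(B-A)$ is positive on $C$ and negative on $C'$. Hence $B-A=v$. So the *jump* of $\varphi$ at this crossing is always $0$ or $v$. We claim that it does not depend on the other agents' chambers.

Let another agent $j$ make a $w$-crossing $(D,D')$, with everyone else fixed, and put
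$$\Gamma=\varphi(C',D')-\varphi(C,D')-\varphi(C',D)+\varphi(C,D).$$
This is a difference of two jumps of $i$, and also a difference of two jumps of $j$. It is therefore a multiple of both $v$ and $w$, so $\Gamma=0$ unless $w=\pm v$. It follows that a jump at a $v$-crossing depends on the other agents only through the sides of $v^\perp$ on which they lie.

It remains to treat $w=v$, as reversing $j$'s move handles $w=-v$. View $\Gamma$ as a difference of jumps of $i$. It is then unchanged if we replace $(D,D')$ by any other $v$-crossing, or move a third agent within her side of $v^\perp$. By symmetry, we may also replace $(C,C')$ by any $v$-crossing.

Pick facilities $a,b$ with $v_a=1$ and $v_b=-1$. One of the three disjoint attainable committees, say $Q$, contains neither. The vectors $u$ for which $Q$ is the unique best committee form an open convex cone. This cone meets both sides of $v^\perp$, because we may increase $u_a$ or $u_b$ freely. Hence it contains both chambers of some $v$-crossing.

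Use this crossing for both $i$ and $j$, and put every other agent in the one of its two chambers that lies on her side. By Observation 2.4, all four outcomes are $Q$. Thus $\Gamma=0$, which proves the claim.

By the claim, each coordinate of $\varphi$ is a sum of $n$ integer-valued functions, each depending on one agent's chamber. The coordinate takes values in $\{0,1\}$, so at most one of these functions is nonconstant. Put the corresponding facility in that agent's part $\mathcal F_i$, or in $\mathcal F_1$ if all the functions are constant.

Now $\varphi\cap\mathcal F_i$ is a function $g_i(C_i)$, which gives (a). Its size is constant, because the total size is always $k$. Part (b) follows from strategyproofness, and (c) from Observation 2.4. ∎

Lemma 2.5 says nothing about max-type reports. A max-type agent is indifferent among many committees, and one might hope to use her indifference to benefit the others. The next lemma rules this out for the reports we need.

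**Lemma 2.6.** *Under the assumptions of Lemma 2.5, suppose all reported locations are generic, with chambers $C_1,\dots,C_n$. Suppose also that every agent who reports the max type has an attainable top. Then the outcome is $\bigcup_i g_i(C_i)$.*

*Proof.* We use induction on the number of max reports. With none, this is Lemma 2.5(a). Otherwise, let $i$ report the max type, and let $A$ be the outcome.

By Observation 2.4, the outcome is still $A$ after $i$ switches to a generic sum report with top $A$. The induction hypothesis then gives
$$A\cap\mathcal F_j=g_j(C_j)\qquad\text{for all }j\ne i.\tag{2}$$
If a second agent reports the max type, applying (2) to her determines $A\cap\mathcal F_i$ as well, and we are done.

So suppose $i$ is the only such agent. Fix her report, let $B$ be its top, and let $Y=A\cap\mathcal F_i$. Equation (2) holds for *all* generic sum reports of the other agents. In particular, each resulting outcome has exactly $k_i$ facilities in $\mathcal F_i$. Define a vector $u$ by
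$$u_a=\begin{cases}0& a\in Y\cup(B\setminus\mathcal F_i),\\ 2k& a\in\mathcal F_i\setminus Y,\\ 1&\text{otherwise},\end{cases}$$
and let $C^*$ be the chamber of a sufficiently small generic perturbation of $u$.

Move the agents other than $i$ to $C^*$, one at a time. Under $u$, an outcome whose part in $\mathcal F_i$ is $Y$ has total weight at most $k$. Any other possible outcome has weight at least $2k$. By strategyproofness, the part in $\mathcal F_i$ therefore remains $Y$ throughout.

For $j\ne i$, the set $B\cap\mathcal F_j$ is a value of $g_j$ by Lemma 2.5(c). It is the only $k_j$-subset of $\mathcal F_j$ with weight zero, so $g_j(C^*)=B\cap\mathcal F_j$ by Lemma 2.5(b). The final outcome is thus $Y\cup(B\setminus\mathcal F_i)$.

At this final profile, agent $i$ could keep her location and report the sum type. By Lemma 2.5 she would obtain $B$, her unique best committee. Strategyproofness therefore forces $Y=B\cap\mathcal F_i=g_i(C_i)$. ∎

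We now construct the space. It has many disjoint clusters that can hold a whole committee, and one cluster that is a single facility short.

**Example 2.2.** Fix an integer $N\ge n+1$ and a small $\delta>0$. The facilities form *sites* $P,Q_1,\dots,Q_N$, with $|P|=k-1$ and $|Q_t|=k$. Distinct facilities are at distance $\delta$ within a site, and at distance $2+\delta$ otherwise.

A *pattern* $w$ assigns a nonnegative number to each site, with $|w_U-w_V|\le2\le w_U+w_V$ for distinct sites $U,V$. Let $u\in\mathbb R^{\mathcal F}$ satisfy $w_U+\delta<u_a<w_U+2\delta$ for every site $U$ and every $a\in U$. Then
$$|u_a-u_b|\le d(a,b)\le u_a+u_b\qquad\text{for all }a,b\in\mathcal F.$$
Embed each facility $a$ in $(\mathbb R^{\mathcal F},\ell_\infty)$ as the vector $(d(a,b))_b$. This preserves distances between facilities. By the displayed inequalities, the point $u$ is at distance exactly $u_a$ from each $a$. We say that $u$ *has pattern* $w$.

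Let $X$ consist of the facilities and the following finitely many generic points.

1. One point in each chamber, with the constant pattern $1$. These points exist because chambers are invariant under positive scaling and under adding a constant to all coordinates. They make $X$ rich.
2. For each site $U$, a point $z_U$ whose pattern is $0$ on $U$ and $2$ elsewhere.
3. For each set $\mathcal T$ of sites and each $Q_t\in\mathcal T$, a point $y(Q_t,\mathcal T)$ whose pattern is $1$ on $\mathcal T$ and $3$ elsewhere. We choose it so that its top is $Q_t$.

**Theorem 2.7.** *Fix $k,m,s$ and $\epsilon>0$. For suitable $N$ and $\delta$ in Example 2.2, every universally strategyproof mechanism has ratio at least $\rho(k,m,s)-\epsilon$ on some instance with exactly $m$ max-type and $s$ sum-type agents. The mechanism may depend on $m$ and $s$.*

*Proof.* Since $\rho(k,m,s)<5$, we may assume that the mechanism has ratio at most $5$ on these instances. Let $f$ be the deterministic mechanism it draws.

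First put all agents at $z_{Q_t}$, with $m$ of them max-type. The committee $Q_t$ has social cost at most $2n\delta$, and every other committee has social cost at least $2n/k$. So $f$ fails to return $Q_t$ with probability at most $5k\delta$.

Call $f$ *good* if all of $Q_1,\dots,Q_N$ are attainable. By a union bound, $f$ is good with probability at least $1-5kN\delta$. Lemmas 2.5 and 2.6 apply to every good $f$, since $N\ge3$. We now consider two constructions.

**Construction 1.** Put agent $i$ at $y(Q_i,\{Q_i,Q_{n+1}\})$, and let any $m$ agents be max-type. The committee $Q_{n+1}$ shows that $\mathrm{OPT}\le n(1+2\delta)$.

A good $f$ returns $\bigcup_i(Q_i\cap\mathcal F_i)$. Agent $i$ is at distance at least $1$ from $k_i$ of these facilities, and at least $3$ from the rest. Whatever her type, she pays at least $3-2k_i/k$. The social cost is therefore at least $3n-2$. As $\delta\to0$, this gives the lower bound
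$$\rho_1=3-\frac2n.$$

**Construction 2.** Choose $M$ uniformly among the sets of $m$ agents. Independently, choose distinct indices $t_0,t_1,\dots,t_n$ uniformly from $\{1,\dots,N\}$. Put every sum-type agent at $z_P$, and each $i\in M$ at $y(Q_{t_i},\{P,Q_{t_0},Q_{t_i}\})$.

The committee consisting of $P$ and one facility of $Q_{t_0}$ shows that, for every such choice,
$$\mathrm{OPT}\le m+\frac{2s}k+2n\delta.\tag{3}$$

Fix a good $f$. Let $C$ be the chamber of $z_P$, and put $Z_j=g_j(C)$ and $Z=\bigcup_{j=1}^n Z_j$. These sets do not depend on the random instance. By Lemmas 2.6 and 2.5(c), the outcome is
$$A=\bigcup_{i\in M}(Q_{t_i}\cap\mathcal F_i)\ \cup\ \bigcup_{j\in S}Z_j.$$

Consider the sum-type agents. Each agent belongs to $S$ with probability $s/n$, and $\sum_j|Z_j\cap P|\le k-1$. Hence $\mathbb E|A\cap P|\le(k-1)s/n$. Every facility outside $P$ is at distance at least $2$ from $z_P$. The expected total cost of the sum-type agents is therefore at least
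$$\frac{2s}{k}\left(k-\frac{(k-1)s}{n}\right)=\frac{2s}k\left(1+\frac{(k-1)m}n\right).\tag{4}$$

Now consider the max-type agents. Since $|Z|=k>|P|$, there are an agent $j^*$ and a facility $c\in Z_{j^*}\setminus P$. In particular, $k_{j^*}\ge1$. Except with probability at most $(n+1)k/N$, the set $Z$ misses all of $Q_{t_0},\dots,Q_{t_n}$.

When it does, every $i\in M\setminus\{j^*\}$ pays at least $3$. Indeed, if $j^*\in S$ then $A$ contains $c$, and if $j^*\in M$ then $A$ contains a facility of $Q_{t_{j^*}}$. In both cases this facility lies outside $P\cup Q_{t_0}\cup Q_{t_i}$.

Every max-type agent always pays at least $1$, and $j^*\in M$ with probability $m/n$. So the expected total cost of the max-type agents is at least
$$3m-\frac{2m}n-\frac{2m(n+1)k}{N}.\tag{5}$$

Average over $f$ as well. On some instance of the construction, the mechanism's expected social cost is at least $1-5kN\delta$ times the sum of (4) and (5). Take $N$ large and then $\delta$ small. By (3), the resulting lower bound tends to
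$$\rho_2=\frac{m\left(3-\frac2n\right)+\frac{2s}k\left(1+\frac{(k-1)m}{n}\right)}{m+\frac{2s}k}=3-\frac2n+\frac{2s}n\cdot\frac{(k-3)m-2(s-1)}{km+2s}.$$
Since $\rho(k,m,s)=\max\{\rho_1,\rho_2\}$, the theorem follows. ∎

## 3 Known Agent Types

In Example 2.1, a mechanism that knew the types would make the max-type agent less likely to be the dictator. With private types this is impossible, as she would claim to be sum-type. In this section we assume that types are public, so agents report only their locations.

**Mechanism 3.1.** Let $r=m/n$, $q=s/n$ and $\lambda=r^2/(1-rq)$. With probability $\lambda$, choose a uniformly random $j\in M$. Otherwise, choose a uniformly random $j\in S$. Return $T_j$.

**Theorem 3.1.** *When types are public, Mechanism 3.1 is universally strategyproof, and in every metric space its approximation ratio is at most*
$$1+\frac{2}{1-rq}\le\frac{11}3.$$

*Proof.* The dictator is chosen independently of the reports, which gives universal strategyproofness. If $r\in\{0,1\}$, the bound follows from Theorem 2.3, so assume $0<r<1$.

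Observation 2.1 and Lemma 2.2 give the following bounds on $cost_i(T_j)$.

| | $j\in M$ | $j\in S$ |
|---|---|---|
| $i\in M$ | $h_i+2h_j$ | $3h_i+2\mu_j$ |
| $i\in S$ | $\mu_i+2h_j$ | $\mu_i+2\mu_j$ |

The upper right entry uses both inequalities of Lemma 2.2(b) and $\ell_j\le\mu_j$.

Let $\bar h$ be the mean of $h_i$ over $M$, and $\bar\mu$ the mean of $\mu_j$ over $S$. Then $\mathrm{OPT}/n=r\bar h+q\bar\mu$, while
$$\begin{aligned}\frac{\mathbb E[\mathrm{SC}]}n&\le\lambda\big[3r\bar h+q(\bar\mu+2\bar h)\big]+(1-\lambda)\big[r(3\bar h+2\bar\mu)+3q\bar\mu\big]\\&=\left(3+\frac{2\lambda q}r\right)r\bar h+\left(1+\frac{2(1-\lambda)}q\right)q\bar\mu.\end{aligned}$$
Since $1-\lambda=q/(1-rq)$, both factors in parentheses equal $1+2/(1-rq)$. Finally, $rq\le1/4$. ∎

For every $0<r<1$, this bound is strictly below $5-2r$. Thus, for any fixed mix of both types and large enough $k$ and $n$, knowing the individual types strictly improves the optimal universally strategyproof ratio.

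## 4 Other Agent Types

The authors of [9] suggest studying further types, such as the $\ell$-centrum costs. We show that a wide class of types is no worse, for large $k$, than the mix of max and sum.

Suppose agent $i$ evaluates her vector of $k$ distances by a private norm $\|\cdot\|_i$. The norm is monotone, symmetric under permutations of the coordinates, and normalized by $\|(1,\dots,1)\|_i=1$. Examples are the maximum, the average, and the average of the $\ell$ largest distances.

**Theorem 4.1.** *For these types, random dictatorship is universally strategyproof and is a $(5-4/n)$-approximation in every metric space. For each $n$, no universally strategyproof mechanism has a smaller ratio that holds for all $k$ and all metric spaces.*

*Proof.* The sorted distances from $j$ to $T_j$ are coordinatewise at most her sorted distances to any other committee. So $T_j$ is optimal for her under every such norm, which gives universal strategyproofness. The same fact and two applications of the triangle inequality give
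$$cost_i(T_j)\le d(i,j)+\|(d(j,o))_{o\in O}\|_i\le2d(i,j)+cost_i(O).$$
Averaging a vector over all permutations of its coordinates shows that $\mu_i\le cost_i(O)$. By Lemma 2.2(a), $d(i,j)\le cost_i(O)+cost_j(O)$. Summing over $i$ and $j$,
$$n\,\mathbb E[\mathrm{SC}]\le n\,\mathrm{OPT}+4(n-1)\,\mathrm{OPT}.$$

For the lower bound, restrict the reports to the max and sum types, and apply Theorem 2.7 with $m=1$ and $k\to\infty$. ∎

## 5 Conclusion

For universally strategyproof mechanisms in general metric spaces, we determined the exact price of mixing max and sum agents whose locations and types are both private. Mixing is free for committees of size at most three. For large committees it raises the optimal ratio from about $3$ to as much as $5$, and public types bring the ratio down to at most $11/3$.

Two questions remain open. First, we do not know whether $11/3$ is tight for public types, since Lemma 2.6 relies on a max-type agent's ability to report the sum type. Second, mechanisms that are only strategyproof in expectation might beat $\rho(k,m,s)$. A sum-type agent cares only about the probability of selecting each facility, whereas a max-type agent also cares about how these selections are correlated. Such mechanisms might use this difference to learn the types.
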